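# Perfect learning beyond the plateau line: SGD in wide two-layer networks at large learning rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the high-dimensional phase diagram of one-pass stochastic gradient descent (SGD) for two-layer networks, perfect learning from noisy labels requires a learning rate much smaller than the width. Larger rates are assigned a noise plateau, a bad learning phase, or no description at all. We prove that for wide error-function networks none of these outcomes is final. Gradient noise inflates the weights, which anneals the effective learning rate, and the width compensates for the saturation of the units. For a teacher with one unit and a random start, the excess risk tends to zero with an explicit power law, however large the exponent of the learning rate. For an orthonormal teacher with several units, we find the time at which specialization begins from a random start, including its constant. It carries a factor $\log^3 d$ in place of the usual $\log d$. A vanishing bias in the initialization then suffices for the risk to drop to zero.

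## 1 Introduction

When labels are noisy, SGD with a constant learning rate is expected to stop at an error floor. For two-layer networks this expectation comes from two theories. The mean-field theory treats wide networks at small learning rates, where the noise averages out [4, 5]. The ODEs of Saad and Solla [2] treat narrow networks in high dimension, where the noise survives and leaves a plateau proportional to the learning rate [3].

Veiga, Stephan, Loureiro, Krzakala and Zdeborová [1] placed both theories in one diagram. In dimension $d$ they take a width $p\propto d^\kappa$ and a learning rate $\gamma\propto d^{-\delta}$. They report perfect learning for $\kappa+\delta>0$ (green region), a noise plateau for $\kappa+\delta=0$ (blue line), and bad learning for $-1/2<\kappa+\delta<0$ (orange region). For $\kappa+\delta<-1/2$ (red region) they have no limiting ODEs.

That diagram compares the learning and noise terms while the weights are of order one, and its convergence theorem covers bounded time horizons. It does not settle where SGD eventually goes. The authors also leave open how long specialization takes from a random start.

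We study both questions for wide networks, $\kappa>0$, in the entire half-plane $\kappa+\delta\le0$. Our **main contributions** are the following.

**C1** We find a monotone quantity for the Saad–Solla ODEs. If the learning rate times the noise variance exceeds $2$, every nondegenerate solution is unbounded, at any width and for any teacher weights (Theorem 3.1).

**C2** We prove that the whole contribution of the noise to the risk disappears on the time scale $d^{1+|\kappa+\delta|}$, in the blue, orange and red regions alike. For one teacher unit this is perfect learning from a random start (Theorem 3.2).

**C3** For $k\ge2$ teacher units, specialization from a random start begins after $(C+o(1))\,d^{1+|\kappa+\delta|}\log^3d$ samples, with $C$ explicit. If the initialization has a balanced bias, which may be almost as small as its random fluctuations, the risk then falls to zero (Theorem 3.3).

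**Relation to previous work –** ODE limits of SGD are proved in [1, 3, 7, 8]. The closest sequel to [1] is [6]. It assumes bounded weights and $\gamma/p=O(1)$, and derives a wide limit when $\gamma/p\to0$. We use its splitting of the weights into teacher and orthogonal components, but our effect lies in the growth of the weights.

The symmetric ansatz and the unspecialized plateau come from [2]. Grouped students were studied in [10], and the logarithmic length of the plateau was predicted in [9]. Rigorous escape times are known for single-index models [11], and for orthogonal teachers at small learning rates when the Hermite expansion of the activation starts above degree two [12]. The recent theory [13] of extensive-width teachers constrains the norm and sends the learning rate to zero.

Two parts of our mechanism have precedents. At small step size, label noise drives SGD toward flat minima [14, 15]. Growing norms act as a learning rate schedule in scale-invariant networks [16], and give one-third power laws for hard or sharply peaked targets [17, 18]. Here the step is large, the model is not scale invariant, and the target is represented by weights of unit norm.

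## 2 Setting

We use the model of [1], with weights divided by $\sqrt d$. Let $\sigma(t)=\operatorname{erf}(t/\sqrt2)$ and $x\sim\mathcal N(0,I_d)$. The teacher and the student are
$$f_*(x)=\frac1k\sum_{r=1}^k\sigma(w_r^*\cdot x),\qquad f(x)=\frac1p\sum_{j=1}^p\sigma(w_j\cdot x).$$
The number $k$ is fixed, and the $w_r^*$ are orthonormal except in Theorem 3.1. The label is $f_*(x)+\sqrt\Delta\,\zeta$. Here $\Delta>0$ is fixed, and $\zeta$ is independent, centered and sub-Gaussian, with variance one. Write $e=f_*-f$, $\mathcal E=e+\sqrt\Delta\,\zeta$, $\sigma_j=\sigma(w_j\cdot x)$ and $\sigma_j'=\sigma'(w_j\cdot x)$. The population risk is $\mathcal R=\frac12\mathbb E e^2$.

**One-pass gradient descent –** Each step uses a fresh sample:
$$w_j\leftarrow w_j+\frac\eta d\,\sigma_j'\,\mathcal E\,x,\qquad \eta=\gamma/p .$$
Let $\mathcal R^n$ be the risk after $n$ steps. Let $\Omega$ be the Gram matrix of all student and teacher weights, with entries $q_{jl}=w_j\cdot w_l$ and $m_{jr}=w_j\cdot w_r^*$ and student block $Q$. In the time $t=n/d$, the Saad–Solla ODEs are
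$$\dot q_{jl}=\eta\,\mathbb E[e(\sigma_j'\,w_l\cdot x+\sigma_l'\,w_j\cdot x)]+\eta^2N_{jl},\qquad \dot m_{jr}=\eta\,\mathbb E[e\,\sigma_j'\,w_r^*\cdot x],\tag{1}$$
where $N_{jl}=\mathbb E[\sigma_j'\sigma_l'\mathcal E^2]$. Put $u_j=w_j/\sqrt{1+|w_j|^2}$. The standard Gaussian integrals are
$$\mathbb E[\sigma_j\sigma_l]=\frac2\pi\arcsin(u_j\cdot u_l),\qquad G_{jl}:=\mathbb E[\sigma_j'\sigma_l']=\frac{2/\pi}{\sqrt{(1+q_{jj})(1+q_{ll})-q_{jl}^2}}.\tag{2}$$
Since $|e|\le2$, we have $N\succeq\Delta G$ and $\Delta G_{jl}\le N_{jl}\le(\Delta+4)G_{jl}$.

The teacher analogues of the $u_j$ are $\theta_r=w_r^*/\sqrt2$. Their mean $\bar\theta$ has squared norm $\nu=1/(2k)$. Let $\Pi$ be the orthogonal projection onto the span of the $\theta_r-\bar\theta$. The vector $b_j=\Pi u_j$ measures specialization: it vanishes exactly when unit $j$ overlaps equally with all teacher units.

**Scaling and initialization –** We take $p\asymp d^\kappa$ with $\kappa>0$ and $p$ a multiple of $k$, and
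$$\eta=\eta_0d^{a},\qquad \eta_0>0,\qquad a=-(\kappa+\delta)\ge0 .$$
Split the student units into $k$ equal groups, and let $g(j)$ be the group of unit $j$. With independent $\xi_j\sim\mathcal N(0,I_d/d)$, set
$$w_j^0=\varsigma\,\xi_j+\eta\mu\,w^*_{g(j)} .$$
The standard scale is $\varsigma=1$. When $a>0$ we also allow $\varsigma=d^{a'}$ with $0\le a'<a$. The start is *random* if $\mu=0$. It is *tilted* if $\mu=d^{-\beta}$ with $0<\beta<1/2$.

## 3 Main results

The first result holds at fixed width.

**Theorem 3.1 (No bounded trajectories).** *Fix $p$, $k$ and arbitrary teacher weights, and suppose $\gamma\Delta>2$. Every solution of (1) with $\Omega(0)\succ0$ satisfies*
$$\frac{\mathrm d}{\mathrm dt}\big(\log\det\Omega+\operatorname{tr}Q\big)\ge\frac\eta p(\gamma\Delta-2)\operatorname{tr}G>0,$$
*and $\operatorname{tr}Q(t)\asymp t^{2/3}$ as $t\to\infty$.*

In our scaling $\gamma=\eta p\to\infty$, so this condition always holds for large $d$. The next two theorems describe what SGD learns while its weights grow. Define
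$$R_k=\frac1{6k}-\frac1\pi\arcsin\frac1{2k}.$$
This is the risk on the unspecialized plateau of *noiseless gradient flow* [2]. It depends on neither $\gamma$ nor $\Delta$, and $R_1=0$.

**Theorem 3.2 (The noise floor disappears).** *Let $\kappa>0$, $\kappa+\delta\le0$ and $k\ge1$, with either start. There is a deterministic function $R$ such that*
$$\mathcal R^{\lfloor\tau\eta d\rfloor}\to R(\tau)$$
*in probability, uniformly on compact subsets of $(0,\infty)$. It satisfies $R(0^+)=1/(6k)$, and for some $K>0$,*
$$R(\tau)-R_k\sim K\tau^{-2/3}\qquad(\tau\to\infty).$$

For $k\ge2$, put $J(t)=\frac2\pi\arcsin\frac{t-\nu^2}{1-\nu^2}$ and
$$\lambda=\frac{2k}{(4k^2-1)^{3/2}},\qquad S_*=\Delta+\frac{J(1/2)+(k-1)J(0)}k-J(\nu),\qquad n_\beta=\frac{\pi S_*^2}{48}\Big(\frac{\beta\log d}\lambda\Big)^3\eta d .$$

**Theorem 3.3 (Specialization and perfect learning).** *Let $\kappa>0$, $\kappa+\delta\le0$ and $k\ge2$. For the random start, set $\beta=1/2$.*

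1. *Fix a sufficiently small $b_*>0$, and let $n_{\rm sp}$ be the first $n\ge\eta d$ at which $\max_j|b_j|\ge b_*$. With either start, $n_{\rm sp}/n_\beta\to1$ in probability. Moreover, $\mathcal R^n\to R_k$ in probability if $n/(\eta d)\to\infty$ and $\limsup n/n_\beta<1$.*
2. *With the tilted start, for all fixed $1<K_1<K_2$,*
$$\max_{K_1n_\beta\le n\le K_2n_\beta}\mathcal R^n\to0\quad\text{in probability.}$$

Theorem 3.1 is proved in Appendix A. For the other two, Appendix B controls SGD after the weights are divided by $\eta$. Appendix C determines the global behavior of the limiting ODEs. Appendix D connects the initialization to those ODEs, and Appendix E follows SGD through specialization.

**Blue line –** For $\kappa>0$ the noise plateau is a transient, for all values of $\eta_0$ and $\Delta$. The noise term in (1) does not vanish as $d\to\infty$, but its effect vanishes as $t\to\infty$.

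**Orange region –** The bad learning ODEs of [1] describe $n\asymp d^{1-2a}$, that is, $\tau\asymp\eta^{-3}$. Learning takes place later, at $n\asymp d^{1+a}$. This time scale mirrors that of the green region across the blue line.

**Red region –** At the standard scale the first update has norm of order $\eta/\sqrt d\gg1$, and it makes typical units nearly parallel. Later updates separate them again. The limiting curve $R$ is the same as in the orange region.

**Initialization and convergence –** The tilt gives each unit a cosine of order $\min(1,d^{a-a'-\beta})$ with one teacher vector, where $a'=0$ at the standard scale. At that scale the cosine can tend to zero throughout the blue and orange regions. With $a'$ close to $a$, it can be $d^{-1/2+\epsilon}$ in every region, for any small $\epsilon>0$.

## 4 Discussion and special cases

### 4.1 One teacher unit

For $k=1$, Appendix C gives
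$$R(\tau)\sim\frac1\pi\Big(\frac{3\sqrt3}4+\frac{8\varepsilon_\infty}{\sqrt3\,\Delta}\Big)\Big(\frac{\pi\Delta^2}{48\,\tau}\Big)^{2/3},\qquad\varepsilon_\infty=\lim_{d\to\infty}\frac1\eta.\tag{3}$$
No student weight approaches the teacher. Each becomes very long and settles at $45^\circ$ from $w^*$, and the remaining components are nearly orthogonal to each other. The network thereby implements the identity
$$\sigma(t)=\mathbb E\operatorname{sign}(t+Y),\qquad Y\sim\mathcal N(0,1),\tag{4}$$
with the average over units playing the role of the expectation. This is why width matters.

### 4.2 The cube of the logarithm

A unit of norm $L$ is unsaturated on a fraction of order $1/L$ of the samples. The noise therefore gives $\mathrm dL^2/\mathrm dt\asymp\eta^2/L$, while the direction of the unit moves at speed $\eta/L^2$. By time $\tau$ the direction has performed gradient flow for a time $s\asymp\tau^{1/3}$. Leaving the unspecialized plateau takes $s\asymp\log d$, hence $\tau\asymp\log^3d$.

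### 4.3 What is not proved

For $k\ge2$ and a purely random start, we locate the onset of specialization but do not prove that the risk then tends to zero. The tilt keeps the groups balanced, which reduces that last stage to a finite-dimensional flow. The proofs use the error function and Gaussian inputs. Theorems 3.2 and 3.3 make no claim for $\kappa=0$ or for the green region.

## 5 Conclusion

For wide error-function networks, the plateau and bad learning regimes describe stages of training. Raising the learning rate above the width costs a proportional number of samples, and it leaves no noise floor in the limit. Global convergence from a purely random start with several teacher units remains open.

# Appendix

Constants $c,C>0$ may change from line to line and do not depend on $d$. "With high probability" (w.h.p.) means with probability tending to one, simultaneously for all unit indices. Unmarked norms of arrays are maximum norms. We write $\phi(t)=(1-t^2)^{-1/2}$, $\psi(t)=t\phi(t)$ and $\phi_*=\phi(\nu)$. For $k\ge2$, $\lambda=\nu\phi'(\nu)<\phi_*$.

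## A A monotone quantity for the Saad–Solla ODEs

*Proof of Theorem 3.1.* Gaussian integration by parts gives
$$\mathbb E[e\sigma_j'x]=\mathbb E[e\sigma_j'']\,w_j-\frac1p\sum_lG_{jl}w_l+(\text{a combination of the }w_r^*).$$
Padding $N$ with zeros, we can therefore write (1) as $\dot\Omega=\eta(B\Omega+\Omega B^\top)+\eta^2N$. The teacher rows of $B$ vanish, and
$$\operatorname{tr}B=\sum_j\mathbb E[e\sigma_j'']-\frac1p\operatorname{tr}G .$$
Since $N\succeq0$, this equation preserves $\Omega\succ0$, and $\frac{\mathrm d}{\mathrm dt}\log\det\Omega\ge2\eta\operatorname{tr}B$.

The identity $\sigma''(t)=-t\sigma'(t)$ gives
$$\dot q_{jj}=-2\eta\,\mathbb E[e\sigma_j'']+\eta^2N_{jj}.$$
When the two derivatives are added, the terms $\mathbb E[e\sigma_j'']$ cancel. The stated inequality follows from $N_{jj}\ge\Delta G_{jj}$.

Both $\mathbb E|\sigma_j''|$ and $N_{jj}$ are at most $C(1+q_{jj})^{-1/2}$. Hence the solution is global and $q_{jj}\le C(1+t)^{2/3}$. By (2), $\operatorname{tr}G\ge c(1+t)^{-1/3}$, so $\log\det\Omega+\operatorname{tr}Q\ge ct^{2/3}-C$. Finally, $\log\det\Omega\le C\log(2+t)$ by Hadamard's inequality. ∎

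## B Deterministic description on the long time scale

### B.1 Rescaling and concentration

Set
$$\varepsilon=1/\eta,\quad\tau=\frac n{\eta d},\quad v_j=\varepsilon w_j,\quad\rho_j=\sqrt{\varepsilon^2+|v_j|^2},\quad z_j=\varepsilon/\rho_j\le1 .$$
Then $u_j=v_j/\rho_j$, and one step adds $\sigma_j'\mathcal Ex/d$ to $v_j$. Iterates are held constant between steps. Differentiating (2) gives the mean velocity of $v_j$:
$$V_j=\frac2{\pi\rho_j}(I-u_ju_j^\top)F_j,\qquad F_j=\frac1k\sum_r\phi(u_j\cdot\theta_r)\theta_r-\frac1p\sum_l\phi(u_j\cdot u_l)u_l .$$
For $u,u'$ in the unit ball, $|(I-uu^\top)u'|^2\le1-(u\cdot u')^2$. Together with (2), this gives
$$|V_j|\le\frac4{\pi\rho_j},\qquad\eta G_{jj}=\frac2{\pi\rho_j\sqrt{2-z_j^2}},\qquad\eta G_{jl}=\frac{2\varepsilon\,\phi(u_j\cdot u_l)}{\pi\rho_j\rho_l}.\tag{B.1}$$
Let $I_j(\tau)=\int_0^\tau\mathrm d\tau'/\rho_j$. One step increases $I_j$ by $z_j/d$.

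**Lemma B.1.** *There is $\omega=d^{-1/2}\log^Cd$ such that w.h.p., for all $\tau\le\log^4d$, we have $\rho_j^2\le C(1+\tau)$ and*
$$[v_j\cdot v_l]_0^\tau=\int_0^\tau(V_j\cdot v_l+V_l\cdot v_j+\eta N_{jl})+O(\omega),\qquad[v_j\cdot\theta_r]_0^\tau=\int_0^\tau V_j\cdot\theta_r+O(\omega).\tag{B.2}$$

*Proof.* Stop when some $\rho_j$ or $I_j$ exceeds $\log^5d$. The increment of $v_j\cdot v_l$ is
$$\frac{\mathcal E}d(\sigma_j'\,v_l\cdot x+\sigma_l'\,v_j\cdot x)+\frac{|x|^2}{d^2}\sigma_j'\sigma_l'\mathcal E^2 .$$
Reweighting the law of $x$ by $\sigma_j'\sigma_l'$ gives total mass $G_{jl}\le Cz_j$. After normalization it gives a centered Gaussian whose covariance is at most $I$, and equals $I$ outside a plane. Replacing $|x|^2$ by $d$ in the conditional means therefore costs at most $Cd^{-1/2}I_j$ in total.

For the same reason, the conditional second moment of the increment is at most $Cd^{-2}(1+\rho_j^2+\rho_l^2)(z_j+z_l)$. These moments sum to at most $d^{-1}\log^Cd$.

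Each increment is at most $d^{-1}\log^Cd$ outside an event of probability $e^{-c\log^2d}$. There are polynomially many steps and indices, so truncation at this level has a negligible effect. Freedman's inequality [19] states that a martingale with increments bounded by $h$ and predictable variation at most $W$ satisfies
$$\mathbb P(\max|M|\ge t)\le2\exp\Big(-\frac{t^2}{2W+2ht/3}\Big).$$
A union bound gives the first equation of (B.2) up to the stopping time. The second is proved in the same way.

The drift of $\rho_j^2$ is bounded when $\rho_j\ge1$, so $\rho_j^2\le C(1+\tau)$. Since $\eta N_{jj}\ge c/\rho_j$ and $|V_j\cdot v_j|\le C$, equation (B.2) then gives $I_j\le C(1+\tau)$. Thus the stopping time is not reached. ∎

### B.2 The vector field of the wide network

Decompose $u_j=A_j\bar\theta+b_j+u_j^\perp$, with $u_j^\perp$ orthogonal to the teacher. For $j\ne l$ put $\chi_{jl}=u_j^\perp\cdot u_l^\perp$. The *state* is $X=(\log\rho_j,A_j,b_j,\chi_{jl})$. Define
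$$S_{jl}=\frac{N_{jl}}{G_{jl}},\qquad D_j=-u_j\cdot F_j,\qquad T_j=\frac{S_{jj}}{2\rho_j\sqrt{2-z_j^2}},$$
$$U_j=\frac2{\pi\rho_j^2}\Big[F_j+\big((1+z_j^2)D_j-T_j\big)u_j\Big].$$
By the chain rule, the drift in (B.2) becomes
$$\frac{\mathrm d\log\rho_j}{\mathrm d\tau}=\frac{2(T_j-z_j^2D_j)}{\pi\rho_j^2},\qquad\frac{\mathrm d(u_j\cdot\theta_r)}{\mathrm d\tau}=U_j\cdot\theta_r,$$
$$\frac{\mathrm d(u_j\cdot u_l)}{\mathrm d\tau}=U_j\cdot u_l+U_l\cdot u_j+\frac{2\varepsilon\,\phi(u_j\cdot u_l)S_{jl}}{\pi\rho_j^2\rho_l^2}\qquad(j\ne l).\tag{B.3}$$

To compute $S_{jl}$, use (4) to write $\sigma_i$ as the mean of $\operatorname{sign}Y_i$, where $Y_i=u_i\cdot x+z_i\tilde Y_i$. Here $\tilde Y_i$ is a fresh standard Gaussian for each occurrence of the unit. Treat teacher units likewise. Reweighting by $\sigma_j'\sigma_l'$ is the same as conditioning on $Y_j=Y_l=0$. For $j=l$ it is conditioning on $u_j\cdot x+z_j\tilde Y_j/\sqrt2=0$. Expanding $e^2$ then expresses $S_{jl}-\Delta$ as a signed average of terms
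$$\tfrac2\pi\arcsin(\text{conditional correlation of }Y_i\text{ and }Y_{i'}).\tag{B.4}$$

Define a vector field $\Psi$ from (B.3) by two changes.

- Replace $\varepsilon$ by its limit $\varepsilon_\infty$.
- Read each repeated student index in a sum as a distinct twin of that unit, with the same coordinates and with orthogonal overlap $\chi_{jj}$ to it. The entries $\chi_{jj}$ are added to the state and obey the equation for distinct units.

A state is *balanced* if all $\rho_j$ equal some $\rho$, and there are vectors $\mathbf u_1,\dots,\mathbf u_k$ with the following properties. The overlaps of the state are $\mathbf u_{g(j)}\cdot\mathbf u_{g(l)}$ and $\mathbf u_{g(j)}\cdot\theta_r$. These equal $q_1$ and $m_1$ when the two labels agree, and $q_0$ and $m_0$ otherwise. On such states $\Psi$ does not depend on $p$. Put $z=\varepsilon_\infty/\rho$ and $h=1-z^2-q_1$.

At a balanced state with $h\ge h_0>0$, each Gaussian in (B.4) has an independent component of variance at least $\min(h_0,1/2)$. The covariance matrices involved have size at most four. They therefore remain uniformly nonsingular on a neighborhood whose radius depends on $h_0$ but not on $p$. Call a state *regular* if it lies in such a neighborhood, for fixed positive lower bounds on $h$ and $\rho$.

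On regular states, $\rho^2\Psi$ consists of averages of smooth functions of boundedly many coordinates. Its derivatives of each order are bounded uniformly in $p$ and $\rho$. It is within $O(1/\rho)$ in $C^2$ of the *noiseless field*, obtained by deleting $z_j$, $T_j$ and the last term of (B.3). By (2), the risk is a Lipschitz function of a regular state, up to $O(1/p)$.

**Lemma B.2.** *There is $\omega_1=d^{-1/2}\log^Cd$ such that the following holds w.h.p. While $\tau\le\log^4d$ and the SGD state is regular, it can be modified by at most $\omega_1$ so that $\dot X=\Psi(X)+\mathrm{err}$, with*
$$\rho^2\|\mathrm{err}\|\le d^{-c},\qquad\rho^2\|\mathrm{err}_b\|\le\omega_1+d^{-c}\|b\| .$$
*Here $\mathrm{err}_b$ is the $b$-component, and the auxiliary entries $\chi_{jj}$ solve their own equations exactly.*

*Proof.* Replace the Gram entries by their initial values plus the integrals in (B.2). This changes the state and its drift by at most $\omega\log^Cd$.

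The term $l=j$ of $F_j$ adds to $V_j$ a multiple of $u_j$, with coefficient at most $C/(p\rho_j)$. The other terms with repeated indices are bounded and have total weight $O(1/p)$, as do the twin terms. Also $|\varepsilon-\varepsilon_\infty|\le d^{-c}$. This gives the first bound. In the equation for $b_j$, each discrepancy in this paragraph is a scalar multiple of $b_j$, which gives the second. ∎

## C Two lemmas on the limiting ODEs

### C.1 The unspecialized solution

Consider balanced states in which all $\mathbf u_g$ equal one vector $\mathbf u$. They have $b=0$ and coordinates $(\rho,A,\chi)$. Put $q=\nu A^2+\chi$. Primes denote derivatives in the time $s=\frac2\pi\int_0^\tau\mathrm d\tau'/\rho^2$. The equations become
$$\rho'=\rho(T-z^2D),\qquad A'=\phi(\nu A)-\phi(q)A+\big[(1+z^2)D-T\big]A,$$
$$\chi'=2\big[(1+z^2)D-T-\phi(q)\big]\chi+\tilde T.\tag{C.1}$$
Here $D=\psi(q)-\psi(\nu A)$, and $\tilde T=\varepsilon_\infty\phi(q)S_{jl}/\rho^2$ with $j\ne l$. The risk is given by
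$$\pi R=\arcsin q-2\arcsin(\nu A)+\pi/(6k).$$

We define a particular solution $X^0$. If $a=0$, it starts from $\rho^2=2\varepsilon^2$ and $A=\chi=0$.

If $a>0$, it has $\chi\equiv0$ and starts from $\rho=0$. In this case
$$\frac{\mathrm d\rho^3}{\mathrm d\tau}=\frac{3S_{jj}}{\pi\sqrt2},\qquad\frac{\mathrm d(\rho A)}{\mathrm d\tau}=\frac2{\pi\rho}(1-\nu A^2)\big[\phi(\nu A)-A\phi(\nu A^2)\big].$$
Thus $A(\rho)=\rho^{-1}\int_0^\rho t\,\Theta(A(t))\,\mathrm dt$ for a smooth function $\Theta$. This is a contraction for small $\rho$. It defines $X^0$ near $\tau=0$, with $\rho\asymp\tau^{1/3}$ and $A=O(\tau^{1/3})$.

**Lemma C.1.** *The solution $X^0$ is global, $h$ is bounded below, and $(A,\chi)\to(1,0)$. Moreover*
$$\rho\sim\frac{S_*s}{2\sqrt2},\qquad\tau\sim\frac{\pi S_*^2}{48}s^3,\qquad R-R_k\sim K\tau^{-2/3},\tag{C.2}$$
*with $K>0$. For $k=1$ we have $S_*=\Delta$, and (3) holds.*

*Proof.* Since $\tilde T\ge0$, the condition $\chi\ge0$ is preserved. We also have $D\ge-C$ and $T\asymp1/\rho$. For $H=\rho^2h$, equations (C.1) give
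$$H'=2DH+\rho^2(2T-\tilde T).$$
Here $2T-\tilde T\ge0$. This is clear if $\varepsilon_\infty=0$. Otherwise, realize the state by infinitely many units $\mathbf u+\sqrt h\,\mathbf e_j$, where the $\mathbf e_j$ are new orthonormal directions. Then $2T-\tilde T=\frac{\pi\eta}4\mathbb E[(\sigma_j'-\sigma_l')^2\mathcal E^2]$.

Consequently
$$(\rho^2+\varepsilon_\infty^2\log H)'\ge2\rho^2T\ge c\rho,\qquad(\log h)'\ge2(1+z^2)D-2T .\tag{C.3}$$
After any positive time $\rho$ is bounded below: either $\rho\ge\varepsilon_\infty>0$, or $\rho$ is increasing. Also $\rho'\le C$. The second inequality of (C.3) keeps $h$ positive on bounded intervals, so the solution is global. Since $\log H\le\rho^2$, the first inequality forces $\rho\to\infty$.

When $\rho$ is large and $h$ is small, $q$ is close to one and $D$ is large. Then $h$ increases. Hence $h$ is bounded below.

The limit set of $(A,\chi)$ is therefore compact and invariant under the noiseless flow. In that flow,
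$$\pi R'=-2F^\top(I-\mathbf u\mathbf u^\top)F,\qquad F=\phi(\nu A)\bar\theta-\phi(q)\mathbf u .$$
The equation $F=0$ forces $\chi=0$ and $\phi(\nu A)=A\phi(\nu A^2)$. Thus $A>0$, and squaring gives $A=1$. A complete orbit in the limit set tends to this unique equilibrium in both time directions. It has constant risk, so it is the equilibrium. This proves convergence. We call the limit, $\mathbf u=\bar\theta$, the *plateau*.

At the plateau, the covariance of a student variable $Y_j$ with every other $Y$ is $\nu$. By (B.4), $S_{jj}\to S_*$, and $S_{jl}$ tends to some $S_{**}\ge\Delta$. Both limits equal $\Delta$ when $k=1$. Hence $\rho'\to S_*/(2\sqrt2)$, which gives the first two relations in (C.2) and $T\sim1/s$.

The equation $\chi'=-(2\phi_*+o(1))\chi+\tilde T$ gives $s^2\chi\to4\varepsilon_\infty S_{**}/S_*^2$. Using $\phi_*+\nu\phi'(\nu)=\phi_*^3$, we next obtain
$$(A-1)'=-\big((1-\nu)\phi_*^3+o(1)\big)(A-1)-\frac{1+o(1)}s .$$
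Thus $s(A-1)\to-1/((1-\nu)\phi_*^3)$. Expanding the risk,
$$\pi(R-R_k)\sim\phi_*\chi+\nu\phi_*^3(A-1)^2\sim\frac1{s^2}\Big(\frac{4\varepsilon_\infty\phi_*S_{**}}{S_*^2}+\frac\nu{(1-\nu)^2\phi_*^3}\Big).$$
This proves the remaining claims. ∎

### C.2 The noiseless balanced flow

Let $k\ge2$. On balanced states the noiseless flow is
$$\mathbf u_g'=(I-\mathbf u_g\mathbf u_g^\top)F_g,\qquad F_g=\frac1k\sum_r\big[\phi(\mathbf u_g\cdot\theta_r)\theta_r-\phi(\mathbf u_g\cdot\mathbf u_r)\mathbf u_r\big].\tag{C.4}$$
Write the component of $\mathbf u_g$ in the teacher span as $A\bar\theta+B(\theta_g-\bar\theta)$. Then $m_1=\nu(A+(k-1)B)$ and $m_0=\nu(A-B)$.

**Lemma C.2.** *Every balanced solution that starts with $q_1<1$, $B>0$ and $\pi R<\nu$ converges to the teacher: $\mathbf u_g\to\theta_g$. The risk condition holds near the plateau.*

*Proof.* The last claim follows from $\pi R_k\le(\pi/3-1)\nu$.

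*Compactness.* The risk decreases, because $\pi R'=-\frac2k\sum_gF_g^\top(I-\mathbf u_g\mathbf u_g^\top)F_g$. The Taylor coefficients of $\arcsin$ are nonnegative, so $\pi R\ge|\bar{\mathbf u}-\bar\theta|^2$. Thus $q_1+(k-1)q_0=k|\bar{\mathbf u}|^2$ stays bounded away from zero, and $q_0$ stays away from $-1$. Now
$$(1-q_1)'=\tfrac2k(1-q_1)\big[\psi(q_1)+(k-1)\psi(q_0)-\psi(m_1)-(k-1)\psi(m_0)\big],$$
which is positive for $q_1$ near one. The solution therefore stays in a compact set and approaches the set where all $F_g$ vanish. Since $B=0$ is invariant, $B$ stays positive.

*Equilibria with $B\ge0$.* Put $P_i=\phi(q_i)$ and $M_i=\phi(m_i)$. The conditions $F_g=0$ read
$$(P_1+(k-1)P_0)\,\bar{\mathbf u}=(M_1+(k-1)M_0)\,\bar\theta,\qquad(P_1-P_0)(\mathbf u_g-\bar{\mathbf u})=(M_1-M_0)(\theta_g-\bar\theta).$$
The first gives $\bar{\mathbf u}=A\bar\theta$ with $A>0$. This excludes $q_0=-q_1$. If $B=0$, the second then forces all $\mathbf u_g$ to be equal, and we are at the plateau.

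If $B>0$, then $m_1>|m_0|$, so $M_1>M_0$ and each $\mathbf u_g$ lies in the teacher span. Hence $q_1=\nu(A^2+(k-1)B^2)$ and $q_0=(A+B)m_0$. The conditions become
$$P_1-P_0=\frac{M_1-M_0}B,\qquad P_0=\frac{M_0}A+\frac{M_1-M_0}k\Big(\frac1A-\frac1B\Big).\tag{C.5}$$
A direct computation gives
$$q_1^2-q_0^2=BW\,(m_1^2-m_0^2),\qquad W=\frac{2A^2+(k-2)B^2}{2A+(k-2)B},$$
and $W$ lies between $A$ and $B$. Three cases cover all possibilities.

*Case 1: $A,B\le1$, not both equal to one.* The interval $[q_0^2,q_1^2]$ is no longer than $[m_0^2,m_1^2]$, and its right endpoint is smaller. The function $(1-t)^{-1/2}$ is increasing and strictly convex, so $P_1-P_0<M_1-M_0$. This contradicts (C.5).

*Case 2: $A\ge\max(1,B)$.* Since $A+B>1$, we have $P_0\ge M_0$. The second equation of (C.5) then forces $A=B=1$.

*Case 3: $B>\max(1,A)$.* Again $P_0\ge M_0$. By (C.5), $P_1\ge M_1/B$ and $P_0\ge tM_0$, where $t=\max(1,1/A)$. Let $\Xi(P,P')=P^2P'^2/(P+P')$, so that
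$$\phi(y)-\phi(y')=(y^2-y'^2)\,\Xi(\phi(y),\phi(y')).$$
The first equation of (C.5) says $B^2W\,\Xi(P_1,P_0)=\Xi(M_1,M_0)$. But $\Xi$ increases in both arguments, and its formula gives
$$\Xi(P_1,P_0)\ge\Xi(M_1/B,tM_0)>tB^{-2}\,\Xi(M_1,M_0).$$
Since $Wt\ge At\ge1$, this is a contradiction.

*Conclusion.* The solution converges to the teacher or to the plateau. In the second case $B'/B\to\nu\phi'(\nu)>0$, which is incompatible with $B\to0^+$. ∎

## D Initial conditions

**Proposition D.1.** *Fix $0<\tau_-<\tau_+$. W.h.p., on $[\tau_-,\tau_+]$,*
$$\|X-X^0\|\le d^{-c},\qquad b_j=B_0(\tau)(\theta_{g(j)}-\bar\theta)+O(\omega\log d+d^{-c}\mu).$$
*Here $B_0\asymp\mu$ is deterministic and nonnegative, and $c$ does not depend on $\tau_\pm$.*

Together with Lemma C.1, this proves Theorem 3.2.

*Proof.* If $a=0$, the initial state is within $d^{-c}$ of $X^0(0)$. The first estimate then follows from Lemma B.2 and Grönwall's inequality. Steps 1–3 prove it for $a>0$, and Step 4 proves the second estimate in both cases.

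Let $a>0$, let $\tau_0$ be a small constant, and put
$$\iota=\varepsilon\varsigma,\qquad\varrho(\tau)=\iota+\tau^{1/3},\qquad\tau_1^{2/3}=(\omega+\mu^2)\log d .$$
Note that $\varepsilon\le\iota\le d^{-c}$.

*Step 1: the norms.* While $\rho_j$ is below a small constant, the drift of $\rho_j^2$ is comparable to $1/\rho_j$ by (B.1). Thus
$$cI_j-C\omega\le\rho_j^2(\tau)-\rho_j^2(0)\le CI_j+C\omega,\qquad\rho_j^2(0)\asymp\iota^2+\mu^2 .$$
Once $I_j\ge C\omega$, we have $\dot I_j\le CI_j^{-1/2}$. Hence $I_j\le C(\tau^{2/3}+\omega)$, and $\rho_j$ does stay small up to $\tau_0$.

For $\tau\ge\tau_1$ this gives $\sup_{[0,\tau]}\rho_j\le C\varrho(\tau)$, and then $I_j\ge c\tau/\varrho$. Since $\iota^2+\tau/\varrho\asymp\varrho^2\gg\omega$, we obtain $\rho_j\asymp\varrho$ on $[\tau_1,\tau_0]$.

*Step 2: the units separate.* Let $\Gamma$ be the Gram matrix of $v_j,v_l$, with $j\ne l$. W.h.p. $\Gamma(0)\succeq0.9\,\iota^2I$. We first show that $\Gamma\succeq\frac12\iota^2I$ up to time $\log^{-6}d$.

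Call a step *active* if $\min(|w_j\cdot x|,|w_l\cdot x|)\le\log d$. Its conditional probability is at most $C(z_j+z_l)\log d$. By Step 1 and Freedman's inequality, there are at most $Cd/\log^3d$ active steps in this period.

W.h.p., at every step $|x|^2\ge d/2$, and the projection of $x$ onto the span of $v_j,v_l$ has norm at most $\log d$. Let $v$ be any combination of $v_j,v_l$ with a unit coefficient vector. A step adds a multiple of $x$ to $v$, and for every $t$,
$$|v+tx|^2\ge|v|^2-\frac{(v\cdot x)^2}{|x|^2}\ge|v|^2\Big(1-\frac{2\log^2d}d\Big).$$
The active steps together thus cost a factor $1-o(1)$. In the other steps $\sigma_j',\sigma_l'\le e^{-\log^2d/2}$, so their total displacement is smaller than any power of $d$. This proves the claim.

Whenever $\Gamma\succeq\frac12\iota^2I$, the Gram matrix of $w_j,w_l$ is at least $I/2$. Its determinant is then at least $(1+q_{jj}+q_{ll})/8$. By (2),
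$$G_{jl}\le\sqrt{8/9}\,\sqrt{G_{jj}G_{ll}}.$$
For $\tau\ge\tau_1$, the corresponding block of $\eta N$ is therefore at least $(c/\varrho)I$. The other drift terms in (B.2) are bounded. For small $\tau_0$, as long as the lower bound on $\Gamma$ has held, we get
$$\Gamma(\tau)\succeq\Big(\frac{\iota^2}2+\frac{c(\tau-\tau_1)}{\varrho(\tau)}-C\omega\Big)I .$$
So the lower bound cannot fail after time $\log^{-6}d$ either, and $\Gamma\succeq c\varrho^2I$ on $[2\tau_1,\tau_0]$. On this interval $|u_j\cdot u_l|\le1-c$, and hence $\eta N_{jl}\le C\varepsilon/\varrho^2$.

Put $\tau_2=\varrho(\tau_1)^{3/2}$, so that $\tau_1\ll\tau_2\le d^{-c}$. Integrating (B.2) from $2\tau_1$ gives
$$|v_j\cdot v_l|\le C\tau,\qquad|v_j\cdot\theta_r|\le C\tau^{2/3},\qquad\rho_j\asymp\tau^{1/3}\qquad\text{on }[\tau_2,\tau_0].\tag{D.1}$$
The solution $X^0$ obeys the same bounds. All normalized overlaps between distinct units are thus $O(\tau^{1/3})$, and $z_j\le C\tau_2^{1/3}$. In this range the functions (B.4) are uniformly smooth.

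*Step 3: comparison with $X^0$.* Let $\delta$ denote a difference from $X^0$, and put
$$E_1=\max_j\frac{|\delta(\rho_j^3)|}\tau,\qquad E_2=\max_{j\ne l,\,r}\Big(\frac{|\delta(v_j\cdot v_l)|}{\tau^{2/3}},\frac{|\delta(v_j\cdot\theta_r)|}{\tau^{1/3}}\Big),\qquad\vartheta=\tau_2^{1/3}+\frac1p .$$
The normalized overlaps differ by at most $C(E_2+\tau^{1/3}E_1)$. The drift of $\rho_j^3$ is $3S_{jj}/(\pi\sqrt2)+O(\vartheta)$. Using (B.2), with (D.1) at the initial time $\tau_2$, we obtain
$$\tau E_1(\tau)\le C\tau_2+C\int_{\tau_2}^\tau(E_2+t^{1/3}E_1+\vartheta)\,\mathrm dt,$$
$$E_2(\tau)\le C\vartheta+C\tau^{-1/3}\int_{\tau_2}^\tau t^{-1/3}(E_1+E_2)\,\mathrm dt .$$
Since $t^{-2/3}$ is integrable, Grönwall's inequality applied to $\tau E_1$ gives $E_1\le C(\tau_2/\tau+\sup E_2+\vartheta)$. Substitution yields $\sup E_2\le C\vartheta+C\tau_0^{1/3}\sup E_2$. For small $\tau_0$, therefore,
$$\|X-X^0\|\le C(\vartheta+\tau_2/\tau)\qquad\text{on }[\tau_2,\tau_0].\tag{D.2}$$
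At time $\tau_0$, start the auxiliary entries $\chi_{jj}$ from their values in $X^0$. Lemma B.2 and Grönwall's inequality extend the estimate to $\tau_+$, changing only constants.

*Step 4: the specialization coordinates.* Initially $\Pi v_j=\sqrt2\mu(\theta_{g(j)}-\bar\theta)+O(\omega)$.

If $a>0$, the change up to time $2\tau_1$ is at most $C(I_j+\omega)\le C\tau_1^{2/3}$. On $[2\tau_1,\tau_2]$, Step 2 gives $|\Pi V_j|\le C\varrho^{-2}\max_l|\Pi v_l|$, and the integral of $\varrho^{-2}$ is $O(\tau_2^{1/3})$. So the initial formula still holds at $\tau_2$, with error $O(\omega\log d+d^{-c}\mu)$. If $a=0$, set $\tau_2=0$.

After $\tau_2$, expand $\Pi F_j$ around $X^0$. In the time $s$ of $X^0$, the drift of $\Pi v_j$ is
$$\ell(s)\,\Pi v_j-\frac{\phi(q)}p\sum_l\Pi v_l+O\big(\|X-X^0\|+1/p\big)\max_l|\Pi v_l|,\qquad\ell=\nu\phi'(\nu A)+D.\tag{D.3}$$
The coefficients are evaluated on $X^0$. By (D.2) and the first estimate, the error coefficient has integral $O(d^{-c})$ in $s$. The vectors $\theta_{g(j)}-\bar\theta$ have mean zero. Grönwall's inequality now gives the second estimate, with $B_0=\sqrt2\mu\rho^{-1}\exp\int_0^s\ell$. ∎

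## E Specialization

This appendix proves Theorem 3.3. We use the time $s$ of $X^0$, and write $\Phi$ for the field $\Psi$ in that time. Split $X=(b,Z)$, with $Z=(\log\rho_j,A_j,\chi_{jl})$. Differential inequalities hold almost everywhere.

### E.1 Growth near the plateau

Permuting the teacher units is a symmetry of $\Phi$. It fixes $Z$ and has no nonzero invariant vector in $b$. Hence
$$\Phi_b(0,Z)=0,\qquad\partial_b\Phi_Z(0,Z)=0.\tag{E.1}$$
As $s\to\infty$, the derivative of $\Phi$ at $X^0(s)$ converges, uniformly in $p$, to the linearization of the noiseless field at the plateau. With a bar denoting the average over one index, this linearization is
$$b_j'=\lambda b_j-\phi_*\bar b,\qquad\chi_{jl}'=-\phi_*(\bar\chi_j+\bar\chi_l),$$
$$\delta A_j'=-(1-\nu)\big(\phi_*^3\,\overline{\delta A}+\phi'(\nu)\bar\chi_j\big),\qquad(\delta\log\rho_j)'=0 .$$
Call its two blocks $\mathcal L_b$ and $\mathcal L_Z$. Averaging is a projection of norm one and the system is triangular, so $\|e^{s\mathcal L_Z}\|\le C(1+s)$.

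Fix $\alpha>0$, small compared with $\lambda$, $\phi_*-\lambda$ and $c\lambda$, where $c$ is the exponent in Lemma B.2 and Proposition D.1. Use the equivalent norms
$$\|Z\|_*=\sup_{s\ge0}e^{-\alpha s}\|e^{s\mathcal L_Z}Z\|,\qquad\|b\|_\circ=\max\big(\max_j|b_j-\bar b|,\ |\bar b|\big).$$
Choose $s_0$ large and $r_0$ small, and enlarge $\omega_1$ by a power of $\log d$ if necessary. For $s\ge s_0$ and $\|X-X^0\|\le r_0$, Lemma B.2 and (E.1) give
$$\|b'-\mathcal L_bb\|_\circ\le\alpha\|b\|_\circ+\omega_1,\qquad\|Z-Z^0\|_*'\le2\alpha\|Z-Z^0\|_*+C\|b\|_\circ^2+d^{-c}.\tag{E.2}$$

Put $\omega_2=\omega_1\log d$, and consider the region
$$|\bar b|\le\max_j|b_j-\bar b|,\qquad\|b\|_\circ\ge\omega_2 .$$
In this region (E.2) implies
$$\lambda-2\alpha\le(\log\|b\|_\circ)'\le\lambda+2\alpha.\tag{E.3}$$
The region is invariant, because $|\bar b|$ decreases whenever it equals $\|b\|_\circ$.

With the tilted start, Proposition D.1 puts us in this region at $s_0$, with $\|b\|_\circ\asymp d^{-\beta}$. With the random start, $\|b\|_\circ=o(\omega_2)$ at $s_0$. Then (E.2) keeps $|\bar b|\le\omega_2/2$ until $\|b\|_\circ$ reaches $\omega_2$, and at that time we enter the region.

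In both cases, (E.2) and (E.3) give
$$\|Z-Z^0\|_*\le d^{-c/2}+C\|b\|_\circ^2\qquad\text{for }s\le\lambda^{-1}\log d .\tag{E.4}$$
So for a small enough $r_1>0$, these estimates remain valid on this interval until $\|b\|_\circ$ reaches $r_1$.

### E.2 The random seed

We show that with the random start, $\|b\|_\circ$ reaches $\omega_2$ by time $s_1=s_0+\sqrt{\log d}$ w.h.p. On $[s_0,s_1]$, the preceding bounds give $\|b\|\le d^{-1/2+o(1)}$ and $\|X-X^0\|\le d^{-c/3}$.

Fix a unit vector $\mathbf n$ in the range of $\Pi$. Let $y=(v_1-v_2)\cdot\mathbf n$, let $M$ be its martingale part, and let $\Lambda(s)=\exp\int_{s_0}^s\ell$. The averaged term in (D.3) cancels in the difference, so
$$\frac{y(s_1)}{\Lambda(s_1)}=y(s_0)+\int_{s_0}^{s_1}\frac{\mathrm dM}\Lambda+o(d^{-1/2}).$$
Up to $o(1)$, the predictable variation of $\sqrt d\int\mathrm dM/\Lambda$ is
$$\int\Lambda^{-2}\,\eta\,\mathbb E\big[(\sigma_1'-\sigma_2')^2\mathcal E^2(\mathbf n\cdot x)^2\big]\,\mathrm d\tau .$$
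By the conditioning used for (B.4), the factor $\eta\,\mathbb E[\cdots]$ is a bounded smooth function of the regular state, up to $O(d^{-c})$. Also $\ell\to\lambda>0$, while $\mathrm d\tau/\mathrm ds$ grows polynomially. The variation therefore tends in probability to a finite constant. This constant is positive, since on $X^0$ the factor is at least $2\Delta(\eta G_{11}-\eta G_{12})>0$, with (B.1) evaluated at $\varepsilon_\infty$.

The increments are $O(d^{-1/2}\log^Cd)$ after the truncation in Lemma B.1. A martingale array with uniformly vanishing increments, whose predictable variation tends to a constant, is asymptotically Gaussian [20]. Apply this conditionally on the past at $s_0$.

The limit has no atoms. Hence, whatever the value of $y(s_0)$, the probability that $\sqrt d\,y(s_1)/\Lambda(s_1)$ lies in a given interval of length $o(1)$ tends to zero. Since $\Lambda(s_1)$ exceeds every power of $\log d$, the claim follows.

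*Proof of Theorem 3.3(1).* With either start, the growth (E.3) begins at a time $o(\log d)$ from the level $d^{-\beta+o(1)}$. The level $r_1$ is therefore reached at $s=(\beta/\lambda+O(\alpha))\log d$.

Fix one admissible pair $(\alpha,r_1)$. By (E.3), the hitting times of any two fixed levels below $r_1$ differ by $O(1)$. Repeating the argument with arbitrarily small $\alpha$ shows that all these times are $(\beta/\lambda+o(1))\log d$.

Since $\max_j|b_j|$ and $\|b\|_\circ$ agree within a factor of two, (C.2) gives $n_{\rm sp}/n_\beta\to1$ for $b_*\le r_1/2$. If $\limsup n/n_\beta<1$, then $\|b\|\to0$. By (E.4) and Lemma C.1, the risk tends to $R_k$ provided $n/(\eta d)\to\infty$. ∎

### E.3 The tilted network stays balanced

Now take the tilted start. Let $\hat X$ solve $\hat X'=\Phi(\hat X)$ from time $s_0$, with $\hat Z=Z^0$ and $\hat b_j=B_0(\theta_{g(j)}-\bar\theta)$. This solution is deterministic. By symmetry it is described by the five numbers $\rho,q_1,q_0,m_1,m_0$, and Section E.1 applies to it without error terms.

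Put $E_Z=\|Z-\hat Z\|_*$ and $E_b=\|b-\hat b\|_\circ/\|\hat b\|_\circ$. Because $\beta<1/2$, we may assume that $c$ was chosen so that $\omega_1\le d^{-c}\|\hat b\|_\circ$. Both errors are at most $d^{-c}$ at $s_0$. While $E_b\le1$ and $\|\hat b\|_\circ\le r_1$, Lemma B.2 and (E.1) give
$$E_Z'\le2\alpha E_Z+Cr_1^2E_b+Cd^{-c},\qquad E_b'\le2\alpha E_b+CE_Z+Cd^{-c}.$$
Reduce $r_1$ so that $Cr_1\le\alpha$. Then $E_Z+r_1E_b$ grows at exponential rate at most $3\alpha$. Consequently
$$\|X-\hat X\|\le d^{-c/2}$$
up to the time $s_2=(\beta/\lambda+o(1))\log d$ at which $\|\hat b\|_\circ=r_1$.

### E.4 Descent to zero risk

We first linearize the noiseless field at the teacher state $u_j=\theta_{g(j)}$. The norms are constant to first order. The orthogonal overlaps satisfy
$$\chi'=-(\mathsf G\chi+\chi\mathsf G),\qquad\mathsf G_{jl}=\phi(\theta_{g(j)}\cdot\theta_{g(l)})/p .$$
The matrix $\mathsf G$ acts only on group means. It does so through $\frac1k\big((\phi(1/2)-1)I+\mathbf 1\mathbf 1^\top\big)$, which is positive definite.

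Apart from a term linear in $\chi$, the velocity of the teacher component of $u_j$ depends only on $g(j)$ and on the group means. These means follow the linearization of (C.4), which is minus a positive definite matrix times the Hessian of the risk. That Hessian is positive definite, because the functions $\sigma'(w_r^*\cdot x)\,x_i$ are linearly independent.

Two consequences follow.

- **(a)** In the coordinates $q_1,q_0,m_1,m_0$, the teacher is exponentially stable.
- **(b)** The full linearized flow has norm at most $C(1+s)$, uniformly in $p$.

*Proof of Theorem 3.3(2).* Passing to subsequences, we may assume that the overlaps of $\hat X(s_2)$ converge. Their limit is realized by vectors $\mathbf u_g$, because the group means of the SGD units realize it up to $o(1)$. It has $B>0$ and is close to the plateau. By Lemma C.2, the noiseless flow carries it to the teacher through regular states.

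Fix a small neighborhood of the teacher. Since $\hat\rho(s_2)\asymp\log d$, the solution $\hat X$ follows the noiseless flow up to $o(1)$ on bounded intervals of $s$. It therefore enters the neighborhood by time $s_2+O(1)$. Its norm $\hat\rho$ keeps increasing, because $T\gg z^2|D|$. The difference from the noiseless field thus remains $o(1)$, and by (a) the solution stays in the neighborhood from some time $s_2+O(1)$ on. At that time $\|X-\hat X\|\le Cd^{-c/2}$, by Grönwall's inequality.

From then on, use the time $\frac2\pi\int\mathrm d\tau/\hat\rho^2$. The remaining period up to $K_2n_\beta$ has length at most $K'\log d$ in this time, where $K'$ does not depend on the neighborhood. By (b), the construction of $\|\cdot\|_*$ applies to the full state. For a sufficiently small neighborhood, it bounds the exponential growth rate of $X-\hat X$ by $c/(4K')$. With Lemma B.2, this gives $\|X-\hat X\|=o(1)$ throughout the period.

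By (C.2), the time $s_2+O(1)$ corresponds to $(1+o(1))n_\beta$ samples. The risk vanishes at the teacher state and the neighborhood was arbitrary, so the theorem follows. ∎
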